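# Active Gaussian Graphical Model Selection with Two Scalar Samples per Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a Gaussian graphical model on $p$ variables by a learner who adaptively chooses which variables to observe and pays for each scalar observed. Dasarathy, Singh, Balcan and Park showed that, under strong faithfulness with margin $m$, order $m^{-2}\bar d_{\max}\,p\log p$ scalars suffice. Here $\bar d_{\max}$ is the average, over vertices, of the largest degree in the closed neighborhood. They asked whether this quantity is fundamental. We show that under their hypotheses
$$2|E|+O\big(m^{-2}p\log(p/\delta)\big)$$
scalars suffice for error probability $\delta$, using two rounds and polynomial time. Under a much weaker hypothesis, the same bound holds with $4|E|$ in place of $2|E|$, using exhaustive search. Matching lower bounds show that the rate is minimax optimal in all four parameters and that the constant $2$ is sharp. The main tool is a structure theorem: under either hypothesis, adjacent vertices have almost the same neighbors. Finally, we show that no such rate is possible if one assumes only that the edges are strong.

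## 1 Introduction

The graph of a Gaussian graphical model records which variables interact directly. Most methods for learning it take samples of all $p$ variables at once. When each measurement has a price, it is natural to let the learner observe subsets of the variables, chosen in light of earlier data, and to count the scalars it consumes.

Dasarathy, Singh, Balcan and Park [1] gave two algorithms in this model, AdPaCT and AMPL. Both assume faithfulness and that every nonzero partial correlation has magnitude at least $m$. Both use $c\,\bar d_{\max}\,p\log p$ scalars, and the proof for AdPaCT gives a constant $c$ of order at least $m^{-2}$. The authors noted that $\bar d_{\max}$ appears where one might expect the average degree $\bar d=2|E|/p$. They left open whether this reflects the minimax complexity of the problem.

In this paper we determine that complexity. It is
$$\Theta\big(\bar d\,p+m^{-2}p\log(p/\delta)\big).$$
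Thus the relevant degree is the average degree, and it is multiplied by neither $m^{-2}$ nor $\log p$. The table compares the bounds for fixed $\delta$. Condition (SF) is strong faithfulness and (V) is a weaker condition; both are defined in Section 2.

| | Hypotheses | Scalar samples | Time |
|---|---|---|---|
| AdPaCT [1] | (SF), partial correlations bounded away from $\pm1$ | $O(m^{-2}\bar d_{\max}p\log p)$ | exponential in $d_{\max}$ |
| AMPL [1] | the above, incoherence, eigenvalue bounds | $c(\Sigma,m)\,\bar d_{\max}p\log p$ | polynomial |
| Theorem 2 | (V) | $2\bar dp+O(m^{-2}p\log p)$ | exponential in $d_{\max}$ |
| Theorem 3 | (SF) | $\bar dp+O(m^{-2}p\log p)$ | polynomial |
| Theorem 4 (lower bound) | (SF) | $\max\{(\bar d-1)p,\ \Omega(m^{-2}p\log p)\}$ | any |

The gain over AdPaCT is a factor of order at least $\min\{\bar d_{\max},\,m^{-2}\log p\}$.

### 1.1 Related Work

Active selection with marginal queries was studied by Vats, Nowak and Baraniuk [2], who analyzed a two-stage method for graphs with two clusters, and then in [1]. Scarlett and Cevher [3] proved lower bounds in terms of the smallest normalized edge weight $\kappa$. Their bound $\Omega(\kappa^{-2}p\log p)$ for matchings applies here, and we reuse their argument. For constant $\kappa$ they also proved a bound $\Omega(dp\log(p/d)/\log d)$ for unions of cliques of degree $d$, which suggests that the rate in [1] is nearly tight. Those clique models have margin $m\le 1/d$, however, so they do not conflict with our upper bounds.

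In the passive setting, Misra, Vuffray and Lokhov [4] showed that $O(\kappa^{-2}d_{\max}\log p)$ full samples suffice for every model. Kelner, Koehler, Meka and Moitra [5] improved this to $O(\kappa^{-2}\log p)$ for attractive models, for which they also proved $d_{\max}\le\kappa^{-2}$. Our first algorithm combines the select-and-verify scheme of [1] with best subset regression, as in their SearchAndValidate. Its analysis groups the wrong subsets by the number of neighbors they miss, following [5, 6]. Unlike attractive models, the models considered here can have unbounded degree when $m$ is constant.

Uhler, Raskutti, Bühlmann and Yu [7] showed that strong faithfulness excludes a large volume of parameters for directed models. Our structure theorem gives a restriction of another kind, on the undirected graph itself. One step of its proof is a potential argument of the type used by Bresler [8]. Splitting a problem into components by thresholding sample covariances is a familiar computational device [9]. What is new in our second algorithm is the proof that sampling these components costs only about $2|E|$.

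Our last lower bound uses the single-clique ensemble of Wang, Wainwright and Ramchandran [10], who treated passive algorithms. Adaptive detection of a positively correlated subset is studied in [11].

## 2 Problem Statement

Let $p\ge3$ and $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathbb R^{p\times p}$ positive definite. Put $K=\Sigma^{-1}$. The graph $G=([p],E)$ contains the edge $\{i,j\}$ exactly when $K_{ij}\ne0$. We write $N(i)$ for the neighborhood of $i$, $\overline N(i)=N(i)\cup\{i\}$, $d_i=|N(i)|$, and $C(i)$ for the connected component of $i$.

The partial correlation of $X_i$ and $X_j$ given $X_S$ is $\rho_{ij|S}$. The normalized edge weight is $\kappa_{ij}=|K_{ij}|/\sqrt{K_{ii}K_{jj}}$, which equals $|\rho_{ij|S}|$ for $S=[p]\setminus\{i,j\}$. Logarithms are natural.

A *query* is a set $F\subseteq[p]$. It returns a fresh copy of $X_F$ and costs $|F|$. Queries may depend on earlier answers and on internal randomness. A *passive* algorithm only queries $F=[p]$.

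**Definition 1 (Total Sample Complexity).** An algorithm with budget $B$ never spends more than $B$, whatever answers it receives. Its total sample complexity at error level $\delta$ is at most $B_0$ if, for every budget $B\ge B_0$, it returns $G$ with probability at least $1-\delta$.

We consider two hypotheses. Each involves a margin $m\in(0,1)$, which is known to the learner as in [1].

- **(SF)** *Strong faithfulness.* If $S\subseteq[p]\setminus\{i,j\}$ does not separate $i$ from $j$ in $G$, then $|\rho_{ij|S}|\ge m$.
- **(V)** *Verifiability.* If $S\subseteq[p]\setminus\{i\}$ satisfies $|S|<2d_{\max}$ and $N(i)\not\subseteq S$, then $|\rho_{ij|S}|\ge m$ for **some** $j\notin S\cup\{i\}$.

Assumptions (A1) and (A2) of [1] amount to (SF) together with an upper bound $|\rho_{ij|S}|\le M<1$. We never use such an upper bound.

Condition (SF) implies (V): take $j$ to be a missed neighbor. Condition (V) asks only that a partial correlation test can expose an incomplete neighborhood. It holds with $m=\min_{\{i,j\}\in E}\kappa_{ij}$ for every attractive model ($K_{ij}\le0$ for $i\neq j$) on any graph. Indeed, marginalizing out a variable of such a model can only make the off-diagonal precision entries more negative and the diagonal entries smaller.

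Neither condition bounds the degrees. Recall the identity
$$1-\rho_{ij|S}^2=\frac{\det\Sigma_{S\cup\{i,j\}}\ \det\Sigma_S}{\det\Sigma_{S\cup\{i\}}\ \det\Sigma_{S\cup\{j\}}},\tag{1}$$
where $\Sigma_F$ denotes a principal submatrix. Take $\Sigma_{ij}=1/(x_i+x_j)$ with distinct $x_i\in[1,2]$. By Cauchy's determinant formula, (1) equals $(x_i-x_j)^2/(x_i+x_j)^2\le1/9$. So cliques of every size satisfy (SF) with $m=0.9$.

Throughout the paper, $\delta\in(0,1)$ and
$$T=\min\{p,\ m^{-2}\log(m^{-2})\},\qquad n_0=\big\lceil128\,m^{-2}\log(16p^3/\delta)\big\rceil .$$
Considering the cases $m^{-2}\le p$ and $m^{-2}>p$ separately gives
$$T\le m^{-2}\log p\le n_0/6.\tag{2}$$

### 2.1 $\bar d$ versus $\bar d_{\max}$

The three degree parameters are
$$\bar d=\frac1p\sum_i d_i\quad\le\quad\bar d_{\max}=\frac1p\sum_i\max_{j\in\overline N(i)}d_j\quad\le\quad d_{\max}=\max_i d_i .$$
The middle one arises in [1] because a vertex must be observed for as long as any of its neighbors is unresolved. For general graphs it can be far above $\bar d$: a star has $\bar d<2$ and $\bar d_{\max}=p-1$. We show next that a large gap forces a small margin.

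## 3 A Structure Theorem for Verifiable Models

**Theorem 1.**

(a) *Under (V), every edge $\{i,j\}$ satisfies $|\overline N(i)\setminus\overline N(j)|\le T$. Consequently $\bar d_{\max}\le\bar d+T$, and $d_i\le d_j+3T$ whenever $i$ and $j$ lie in the same component.*

(b) *Under (SF), every vertex satisfies $|C(i)|\le d_i+1+2T$.*

The idea is to compare two estimates of one conditional variance. Conditioning $X_i$ on a neighbor $j$ and on the other neighbors of $j$ brings its variance within a factor $m^{-2}$ of the smallest possible value. On the other hand, (V) implies that each neighbor of $i$ left out of the conditioning set inflates that variance by a factor of at least $e^{m^2}$. So few neighbors can be left out. The proof is in Appendix A.

## 4 The AdBeSS Algorithm

Our first algorithm is **Ad**aptive **Be**st **S**ubset **S**election. Given a data matrix, let $r_{i|S}$ be the residual of column $i$ after orthogonal projection onto the span of the columns in $S$. Put $\mathrm{RSS}_i(S)=\|r_{i|S}\|^2$, and let $\widehat\rho_{ij|S}$ be the cosine of the angle between $r_{i|S}$ and $r_{j|S}$.

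**Algorithm 1 (AdBeSS).** Set $F=[p]$ and mark all vertices unresolved. Draw two pools of $n_0$ samples of $X$ each. For stages $k=0,1,2,\dots$:

1. For each unresolved $i$, choose $\widehat S\subseteq F\setminus\{i\}$ of size $k$ minimizing $\mathrm{RSS}_i$ on the first pool. If the second pool gives $|\widehat\rho_{ij|\widehat S}|\le m/2$ for all $j\in F\setminus(\widehat S\cup\{i\})$, mark $i$ resolved and draw arcs from $i$ to the members of $\widehat S$.
2. Remove from $F$ every resolved vertex from which no unresolved vertex can be reached along arcs.
3. If $F=\emptyset$, return the undirected graph formed by the arcs. Otherwise add one new sample of $X_F$ to each pool.

The algorithm gives up if it would exceed its budget or if no set of size $k$ is available. Since $F$ only shrinks, all earlier samples remain usable.

**Theorem 2.** *Under (V), the total sample complexity of AdBeSS at error level $\delta$ is at most*
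$$2\bar d\,p+3n_0p=4|E|+O\big(m^{-2}p\log(p/\delta)\big).$$
*With probability at least $1-\delta$, it uses $n_0\,p^{d_{\max}+O(1)}$ arithmetic operations.*

The proof, in Appendix B, shows that vertex $i$ is resolved at stage $d_i$, when each pool holds only $d_i+n_0$ samples. A component is therefore dropped at the stage equal to its largest degree. By Theorem 1(a), this is close to the degree of each of its vertices.

## 5 The SPIN Algorithm

Under the hypotheses of [1] we can avoid exhaustive search and also halve the leading term. We call the method **SP**lit and **IN**vert.

**Algorithm 2 (SPIN).**

1. Draw $n_0$ samples of $X$. Find the connected components of the graph that joins $i$ and $j$ when $|\widehat\rho_{ij|\emptyset}|>m/2$.
2. For each such component $C$, draw $|C|-1+n_0$ new samples of $X_C$. Return as edges the pairs $\{i,j\}\subseteq C$ with $|\widehat\rho_{ij|C\setminus\{i,j\}}|>m/2$.

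Again, the algorithm gives up if it would exceed its budget. The partial correlations in Step 2 are read off from one matrix inverse per component.

**Theorem 3.** *Under (SF), the total sample complexity of SPIN at error level $\delta$ is at most*
$$\bar d\,p+3n_0p=2|E|+O\big(m^{-2}p\log(p/\delta)\big).$$
*It uses two rounds of queries and $O(p^2(p+n_0))$ arithmetic operations.*

Step 2 makes no use of sparsity inside a component. Theorem 1(b) shows that there is almost none to use. The proof is in Appendix C.

## 6 Lower Bounds

We now show that both terms are necessary, already under the stronger hypothesis.

**Theorem 4.** *Let $m\le1/2$.*

(a) *Fix one or more disjoint blocks $V_1,\dots,V_r\subseteq[p]$ of sizes $D_b\ge3$. Consider all models satisfying (SF) in which each block induces a clique or a clique minus one edge, and there are no other edges. If an algorithm with budget $B$ errs with probability at most $\delta<1/2$ on each of them, then*
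$$B\ \ge\ \sum_{b=1}^r(D_b-1)^2\ \ge\ (\bar d-1)p,$$
*where $\bar d$ is the average degree of any graph in the class. If the algorithm is passive, then $B\ge d_{\max}\,p$.*

(b) *Let $p\ge6$ and $\delta\le1/8$. If an algorithm with budget $B$ errs with probability at most $\delta$ on every model satisfying (SF) with $d_{\max}\le1$, then $B\ge c\,m^{-2}p\log(p/\delta)$ for an absolute constant $c>0$.*

Part (b) is the matching argument of [3], supplemented by a standard two-point bound. For part (a) we build a strongly faithful block with two properties. A query that omits two of its vertices reveals almost nothing, and the first $D_b-2$ larger queries are used up by nuisance parameters. These blocks have partial correlations close to $\pm1$, so part (a) concerns guarantees that, like ours, do not depend on an upper bound $M$.

**Corollary 1.** *Let $p\ge9$, $1\le d\le p-1$, $m\le1/2$ and $\delta\le1/8$. Let $B^*$ be the least budget with which some algorithm errs with probability at most $\delta$ on every model satisfying (SF) with $\bar d\le d$. Let $B^*_{\rm pas}$ be the same quantity for passive algorithms. Then, up to absolute constants,*
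$$B^*\asymp dp+m^{-2}p\log(p/\delta),\qquad B^*_{\rm pas}\asymp p\sqrt{dp}+m^{-2}p\log(p/\delta).$$
*Both relations also hold with (V) in place of (SF). Under (SF), $B^*=(1+o(1))\,dp$ whenever $m^{-2}\log(p/\delta)=o(d)$.*

Theorem 4 and Corollary 1 are proved in Appendix D.

In view of [4], one may hope to replace (V) by a lower bound on the weights $\kappa_{ij}$. The next result, proved in Appendix E, rules this out.

**Theorem 5.** *Let $32\le D\le p/32$. Consider the models $K=I+\mathbf 1_C\mathbf 1_C^\top$ with $C\subseteq[p]$ and $|C|=D$, in which every edge has $\kappa_{ij}=1/2$. Every algorithm with budget*
$$B\le \frac{pD}{512\log(D+1)}$$
*errs with probability greater than $3/4$ on one of them.*

For $D=\lfloor\sqrt p\rfloor$, these graphs have $\bar d_{\max}<1$ and yet require $\Omega(p^{3/2}/\log p)$ scalars.

## 7 Discussion

Under strong faithfulness, learning the graph costs two scalars per edge, plus a term of the same order as the cost of learning a matching. Adaptivity reduces the minimax degree term from $p\sqrt{|E|}$ to $|E|$. Theorem 1 also locates this gain. It comes from differences between components, since degrees within a component are nearly equal.

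Two questions remain open. We do not know whether polynomial time, or the leading term $2|E|$, is attainable at this rate under (V) alone. It would also be useful to find a hypothesis that allows very uneven degrees within a component while excluding the hidden cliques of Theorem 5.

## References

[1] G. Dasarathy, A. Singh, M.-F. Balcan and J. H. Park, "Active learning algorithms for graphical model selection," *AISTATS*, 2016. arXiv:1602.00354.

[2] D. Vats, R. D. Nowak and R. G. Baraniuk, "Active learning for undirected graphical model selection," *AISTATS*, 2014. arXiv:1404.3418.

[3] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," *AISTATS*, 2017. arXiv:1607.02413.

[4] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *COLT*, 2020. arXiv:1703.04886.

[5] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020. arXiv:1905.01282.

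[6] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[7] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu, "Geometry of the faithfulness assumption in causal inference," *Ann. Statist.*, vol. 41, 2013.

[8] G. Bresler, "Efficiently learning Ising models on arbitrary graphs," *STOC*, 2015.

[9] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *ISIT*, 2010.

[11] R. M. Castro, G. Lugosi and P.-A. Savalle, "Detection of correlations with adaptive sensing," arXiv:1311.5366.

## Appendix A: Proof of Theorem 1

For $S\subseteq[p]\setminus\{i\}$, define
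$$\Delta_i(S)=\log\big(K_{ii}\operatorname{Var}(X_i\mid X_S)\big).$$
The variance of $X_i$ given all other variables is $1/K_{ii}$. Hence $\Delta_i(S)\ge0$, with equality when $N(i)\subseteq S$. Also, for $j\notin S\cup\{i\}$,
$$\Delta_i(S)-\Delta_i(S\cup\{j\})=-\log(1-\rho_{ij|S}^2).\tag{3}$$
Put $\mu=-\log(1-m^2)$, so that $\mu\ge m^2$.

**Lemma 1.** *Under (V), if $|S\cup N(i)|\le2d_{\max}$, then $\Delta_i(S)\ge\mu\,|N(i)\setminus S|$.*

*Proof.* Let $a=|N(i)\setminus S|$. After fewer than $a$ vertices have been added to $S$, the set still misses a neighbor of $i$, and its size is below $|S|+a\le2d_{\max}$. So we may add a vertex supplied by (V), $a$ times in succession. By (3), each addition lowers $\Delta_i$ by at least $\mu$. The final value is nonnegative. ∎

**Lemma 2.** *Under (V), every edge $\{i,j\}$ satisfies $\Delta_i(\overline N(j)\setminus\{i\})\le\log(m^{-2})$.*

*Proof.* Let $S=(N(i)\cup N(j))\setminus\{i,j\}$. Lemma 1 gives $\Delta_i(S)\ge\mu$, while $\Delta_i(S\cup\{j\})=0$. So $|\rho_{ij|S}|\ge m$ by (3). Since $S$ separates $\{i,j\}$ from the remaining vertices, $|\rho_{ij|S}|=\kappa_{ij}$. Thus $\kappa_{ij}\ge m$.

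The variable $(KX)_j$ has variance $(K\Sigma K)_{jj}=K_{jj}$. Moreover, $(KX)_j/K_{ji}$ equals $X_i$ plus a linear combination of the variables in $\overline N(j)\setminus\{i\}$. A Gaussian conditional variance is the least error of a linear prediction, so
$$K_{ii}\operatorname{Var}\big(X_i\mid X_{\overline N(j)\setminus\{i\}}\big)\le \frac{K_{ii}K_{jj}}{K_{ij}^2}\le m^{-2}.\qquad∎$$

**Proof of (a).** Let $\{i,j\}$ be an edge and $S=\overline N(j)\setminus\{i\}$. Then $|S\cup N(i)|\le d_j+d_i$ and $N(i)\setminus S=\overline N(i)\setminus\overline N(j)$. Lemmas 1 and 2 bound the size of this set by $m^{-2}\log(m^{-2})$. Its size is also at most $p$, hence at most $T$. Adjacent degrees therefore differ by at most $T$, which gives $\bar d_{\max}\le\bar d+T$.

Summing along a shortest path gives $|\overline N(i)\setminus\overline N(u)|\le T\operatorname{dist}(i,u)$. Now let $j\in C(i)$. If $\operatorname{dist}(i,j)\le2$, then $d_i\le d_j+2T$. Otherwise some vertex $u$ is at distance exactly $3$ from $i$. Then $\overline N(i)$ and $\overline N(u)$ are disjoint, so $d_i+1\le3T$. In both cases $d_i\le d_j+3T$. ∎

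**Proof of (b).** For each vertex $i$, let $U_i=C(i)\setminus\overline N(i)$. For $v\in N(i)$, let $R(i,v)$ be the set of vertices of $U_i$ that are connected to $v$ in the induced graph $G[U_i\cup\{v\}]$. We first show that
$$|R(i,v)|\le T.\tag{4}$$

List $R(i,v)$ as $u_1,\dots,u_s$ in order of nonincreasing distance from $v$ in that induced graph. Put
$$S_k=(\overline N(i)\setminus\{v\})\cup\{u_1,\dots,u_k\}.$$
A shortest path from $v$ to $u_k$ in the induced graph avoids $S_{k-1}$. So (SF) and (3) give $\Delta_v(S_{k-1})-\Delta_v(S_k)\ge\mu$. Summing over $k$ and applying Lemma 2 yields $s\mu\le\Delta_v(S_0)\le\log(m^{-2})$. Since also $s\le p$, this proves (4).

Because $C(i)$ is connected, each component of $G[U_i]$ lies in some $R(i,v)$. Hence
$$\text{for every vertex } i,\text{ each component of }G[U_i]\text{ has at most }T\text{ vertices.}\tag{5}$$

Now fix $i$. For each $w\in U_i$, choose $v(w)\in N(i)$ with $w\in R(i,v(w))$. We count the ordered pairs $(u,w)\in U_i\times U_i$ in two classes.

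- *Pairs with $u\in R(i,v(w))$.* By (4) there are at most $T$ for each $w$.
- *Pairs with $u\notin R(i,v(w))$.* Take a path from $w$ to $v(w)$ inside $R(i,v(w))\cup\{v(w)\}$. The vertex $u$ is neither on this path nor adjacent to it, since otherwise it would belong to $R(i,v(w))$. Also $u\notin\overline N(i)$. So the path, extended to $i$, avoids $\overline N(u)$. Thus $w$ lies in the component of $i$ in $G[U_u]$. By (5) applied to $u$, there are at most $T$ such pairs for each $u$.

Therefore $|U_i|^2\le2T|U_i|$, and so $|C(i)|=d_i+1+|U_i|\le d_i+1+2T$. ∎

## Appendix B: Proof of Theorem 2

We begin with the selection step.

**Lemma 3.** *Assume (V), fix $i$, and take $d_i+n_0$ independent samples of $X$. With probability at least $1-\delta/(2p)$, the set $N(i)$ is the unique minimizer of $\mathrm{RSS}_i$ among subsets of $[p]\setminus\{i\}$ of size $d_i$.*

*Proof.* Put $N=N(i)$ and $\sigma^2=1/K_{ii}$. Column $i$ of the data matrix $\mathbf X$ equals $\mathbf X_N\beta+w$, where $\beta$ is the population regression vector and $w\sim\mathcal N(0,\sigma^2I)$ is independent of the other columns. Let $P_A$ be the orthogonal projection onto the span of the columns in $A$.

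Fix $S\ne N$ of size $d_i$. Put $U=S\cup N$ and $a=|N\setminus S|=|S\setminus N|$. Then
$$\mathrm{RSS}_i(S)-\mathrm{RSS}_i(U)=\|(I-P_S)\mathbf X_N\beta+(P_U-P_S)w\|^2,$$
$$\mathrm{RSS}_i(N)-\mathrm{RSS}_i(U)=\|(P_U-P_N)w\|^2 .$$
For $A\in\{S,N\}$, let $Q_A=\|(P_U-P_A)w\|^2/\sigma^2$. By the triangle inequality, $\mathrm{RSS}_i(S)\le\mathrm{RSS}_i(N)$ implies
$$\|(I-P_S)\mathbf X_N\beta\|^2/\sigma^2\le4\max\{Q_S,Q_N\}.$$

Conditioning on $\mathbf X_S$ shows that the left side equals $\gamma Z$, where $Z\sim\chi^2_{n_0}$ and
$$\gamma=\operatorname{Var}(\beta^\top X_N\mid X_S)/\sigma^2=e^{\Delta_i(S)}-1.$$
Given all columns other than $i$, the variable $Z$ is fixed and each $Q_A$ is chi-squared with at most $a$ degrees of freedom. The conditional mean of $e^{Q_A/4}$ is therefore at most $2^{a/2}$. Markov's inequality gives
$$\mathbb P[\mathrm{RSS}_i(S)\le\mathrm{RSS}_i(N)]\le2\cdot2^{a/2}\,\mathbb E e^{-\gamma Z/16}=2\cdot2^{a/2}(1+\gamma/8)^{-n_0/2}.$$

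By concavity and Lemma 1, $1+\gamma/8\ge(1+\gamma)^{1/8}\ge e^{am^2/8}$. There are at most $p^{2a}$ sets $S$ for each $a$. So the failure probability is at most $2\sum_{a\ge1}x^a$, where
$$x=\sqrt2\,p^2e^{-m^2n_0/16}\le\delta/(8p).$$
This sum is at most $4x\le\delta/(2p)$. ∎

**Proof of Theorem 2.** Generate the pools in advance as two independent sequences of full samples, of which the algorithm sees only the queried coordinates. Let $F_k$ be the union of the components of $G$ that contain a vertex of degree at least $k$. These sets are deterministic. For $0\le k\le d_i$, let $S_{ik}$ be the best subset of $F_k\setminus\{i\}$ of size $k$ on the first $n_0+k$ samples of the first pool.

Consider the event on which both of the following hold.

1. $S_{i,d_i}=N(i)$ for every $i$.
2. For all $i$, $k\le d_i$ and $j\notin S_{ik}\cup\{i\}$, the test of $\rho_{ij|S_{ik}}$ on the first $n_0+k$ samples of the second pool is correct in the sense of Lemma 4 (Appendix F).

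By Lemma 3, the first statement fails with probability at most $\delta/2$. The second involves at most $p^3$ tests, whose conditioning sets are independent of the second pool. By Lemma 4 it also fails with probability at most $\delta/2$.

On this event, we claim that stage $k$ starts with $F=F_k$, and that the resolved vertices are exactly those of degree less than $k$, each with the correct arcs. This is clear for $k=0$. Suppose it holds at stage $k$. Step 1 then selects $S_{ik}$ for each unresolved $i$.

- If $d_i=k$, the selected set is $N(i)$. All tested partial correlations vanish, so the set is accepted.
- If $d_i>k$, the selected set misses a neighbor. By (V), some $j$ has $|\rho_{ij|S_{ik}}|\ge m$. Different components are independent, so $j\in C(i)\subseteq F_k$. Hence $j$ is tested and the set is rejected.

Step 2 now removes exactly the components with no vertex of degree above $k$. This proves the claim, and hence the algorithm returns $G$.

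Vertex $i$ is observed $2\big(n_0+\max_{j\in C(i)}d_j\big)$ times. By Theorem 1(a) and (2), this is at most
$$2d_i+6T+2n_0\le2d_i+3n_0.$$
Summing over $i$ gives the stated budget. The last stage is $k=d_{\max}$, which gives the bound on the number of operations. ∎

## Appendix C: Proof of Theorem 3

If $i$ and $j$ lie in different components of $G$, then $\rho_{ij|\emptyset}=0$. Otherwise $|\rho_{ij|\emptyset}|\ge m$ by (SF). So Step 1 finds the components of $G$, provided its tests are correct.

For a component $C$ of $G$, the partial correlation $\rho_{ij|C\setminus\{i,j\}}$ is zero for non-edges and has magnitude at least $m$ for edges. Step 2 conditions on $|C|-2$ variables and uses more than $|C|-2+n_0$ fresh samples, so Lemma 4 applies. The two steps make at most $p^2$ tests. All of them are correct with probability at least $1-\delta$, and then the output is $G$.

On this event, Theorem 1(b) and (2) bound the cost by
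$$n_0p+\sum_{i}\big(|C(i)|-1+n_0\big)\le\bar dp+(2T+2n_0)p\le\bar dp+3n_0p .$$
Forming and inverting the sample covariance matrices takes $O(p^2(p+n_0))$ operations. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 1

### D.1 A hard block

Fix $D\ge3$ and put $q=D-2$. Choose nodes $s_1=0$, $s_2\in(0,1)$, and $s_j=j$ for $3\le j\le D$. Let $A\in\mathbb R^{D\times q}$ be the Vandermonde matrix $A_{ik}=s_i^{k-1}$. For every $k\le q$, any $k$ rows of its first $k$ columns form a nonsingular matrix.

Let $A'$ consist of the first two rows of $A$ and $A''$ of the remaining rows, and put $H=A'(A'')^{-1}$. The columns of $H$ are $(\ell_j(s_1),\ell_j(s_2))^\top$, where $\ell_3,\dots,\ell_D$ are the Lagrange polynomials for the nodes $s_3,\dots,s_D$. As $s_2\to0$, each column tends to a nonzero multiple of $(1,1)^\top$.

For $\theta\in\{0,1\}$, define
$$\Omega_\theta=\begin{pmatrix}1&2\theta/3\\2\theta/3&1\end{pmatrix},\qquad K^\theta=[\,I_2,\,-H\,]^\top\,\Omega_\theta\,[\,I_2,\,-H\,].$$
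The matrix $K^\theta$ has positive diagonal. Its normalized entry $|K^\theta_{ij}|/\sqrt{K^\theta_{ii}K^\theta_{jj}}$ equals $2\theta/3$ for the pair $\{1,2\}$. As $s_2\to0$, it tends to $\sqrt{(1+2\theta/3)/2}\ge1/\sqrt2$ when $i\le2<j$, and to $1$ when $i,j\ge3$. Fix $s_2$ so small that, for both values of $\theta$, the normalized entry is at least $2/3$ for every pair other than $\{1,2\}$.

For $\tau>0$, $t\ge1$ and $W\in[-\tau,\tau]^{2\times q}$, define the model
$$X=A\Lambda z+\begin{pmatrix}Wz+\xi\\0\end{pmatrix},\qquad\Lambda=\operatorname{diag}(t^q,t^{q-1},\dots,t),\tag{6}$$
where $z\sim\mathcal N(0,I_q)$ and $\xi\sim\mathcal N(0,\Omega_\theta^{-1})$ are independent. All limits in $t$ below are taken with $\tau$ fixed and are uniform in $(\theta,W)$.

**Claim 1.** *For each $\tau$ and all large $t$, every model (6) satisfies (SF) with $m=1/2$. Its graph is complete if $\theta=1$, and complete minus the edge $\{1,2\}$ if $\theta=0$.*

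*Proof.* Split $X=(X',X'')$ after the second coordinate. Then
$$z=(A''\Lambda)^{-1}X'',\qquad \xi=X'-HX''-W(A''\Lambda)^{-1}X'' .$$
The quadratic form of the precision matrix $K$ is $\|z\|^2+\xi^\top\Omega_\theta\xi$. So the upper left $2\times2$ block of $K$ is exactly $\Omega_\theta$, and $K\to K^\theta$ as $t\to\infty$. This identifies the graph and verifies (SF) for conditioning sets of size $D-2$.

For smaller sets, write $X=M_t\operatorname{diag}(t^q,\dots,t,1,1)\zeta$ with $\zeta\sim\mathcal N(0,I_D)$. The matrix $M_t$ stays bounded and its first $q$ columns tend to $A$. Put $e_k=\sum_{u=0}^{k-1}(q-u)$. The Cauchy–Binet formula expresses $\det\Sigma_F$ as a sum of squares and shows that
$$\det\Sigma_F=O(t^{2e_k})\qquad\text{for }|F|=k\le q+1.$$
For $k\le q$, the term from the first $k$ columns gives a lower bound of the same order.

Now let $k=|S|+2\le q+1$. Identity (1) gives
$$1-\rho_{ij|S}^2=O\big(t^{2(e_k+e_{k-2}-2e_{k-1})}\big)=O(t^{-2}).$$
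So all the remaining partial correlations tend to $1$ in magnitude. ∎

Next, let $W$ be uniform on $[-\tau,\tau]^{2\times q}$ and fix an integer $B$. Let the data set $\mathcal D$ consist of $q$ copies of $X$, together with $B$ copies of $X_F$ for every nonempty $F$ with $|F|\le q$. All copies are independent given $(\theta,W)$.

**Claim 2.** *For every $\varepsilon>0$ there is a $\tau$ such that, for all large $t$, the laws of $\mathcal D$ under $\theta=0$ and $\theta=1$ are within $\varepsilon$ in total variation.*

*Proof.* Collect the vectors $z$ and $\xi$ of the $q$ full copies as the columns of $Z\in\mathbb R^{q\times q}$ and $\Xi\in\mathbb R^{2\times q}$. Almost surely $Z$ is invertible. The full copies are then a function of $(Z,\,W+\Xi Z^{-1})$, and this function does not depend on $\theta$.

The total variation distance between $W$ and any fixed translate of $W$ tends to $0$ as $\tau\to\infty$. By dominated convergence, we can fix $\tau$ so that, for both values of $\theta$, the law of $(Z,W+\Xi Z^{-1})$ is within $\varepsilon/4$ of the law of $(Z,W)$. This choice does not involve $t$.

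If $|F|\le q$, the rows $A_F$ are linearly independent, so
$$\Gamma_F:=A_F\Lambda^2A_F^\top\succeq t^2A_FA_F^\top\succ0 .$$
Thus $\Gamma_F^{-1/2}X_F$ is a standard Gaussian vector plus a term of $L^2$ norm $O(1/t)$. Given $(\theta,W)$, it is a centered Gaussian vector whose covariance tends to $I$. Hence the conditional law of $X_F$ is within $o(1)$ of $\mathcal N(0,\Gamma_F)$ in total variation.

There are finitely many partial copies. For large $t$, replacing all of them by independent $\mathcal N(0,\Gamma_F)$ vectors changes the law of $\mathcal D$ by at most $\varepsilon/4$. Both laws of $\mathcal D$ are therefore within $\varepsilon/2$ of a common law. ∎

### D.2 Proof of Theorem 4(a)

We may take $B$ to be an integer. Fix $\varepsilon>0$. On each block $V_b$, place an independent model (6) with a uniform bit $\theta_b$ and a uniform matrix $W_b$. Choose its parameters $\tau$ and $t$ so that Claims 1 and 2 hold. Let the remaining variables be independent standard Gaussians. Every resulting model belongs to the class in the theorem.

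Call a query *large for $b$* if it contains at least $D_b-1$ vertices of $V_b$. Generate all data in advance. Answer successive large queries for $b$ from a list of full copies of the block. Answer other queries from a separate list for each possible intersection with $V_b$. As long as at most $D_b-2$ queries have been large for $b$, all answers on $V_b$ come from the data set $\mathcal D_b$ of Claim 2.

By Claim 2, we can couple $\mathcal D_b$ with a data set $\widetilde{\mathcal D}_b$ that is independent of $\theta_b$ and equals $\mathcal D_b$ with probability at least $1-\varepsilon$. Do this independently for each block, and run the algorithm with $\widetilde{\mathcal D}_b$ in place of $\mathcal D_b$. Its success probability changes by at most $r\varepsilon$.

Suppose $B<\sum_b(D_b-1)^2$. Then in every run some block $b$ receives at most $D_b-2$ large queries. Let $J$ be the least such index. The event $\{J=b\}$, and the output on this event, are determined by $\widetilde{\mathcal D}_b$, the data outside $V_b$, and the algorithm's randomness. These are jointly independent of $\theta_b$. A correct output determines $\theta_b$, so
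$$\mathbb P[\text{success},\,J=b]\le\tfrac12\,\mathbb P[J=b].$$
Summing over $b$ shows that the original success probability, averaged over the prior, is at most $1/2+r\varepsilon$. For small $\varepsilon$ this contradicts $\delta<1/2$. Hence
$$B\ge\sum_b(D_b-1)^2\ge\sum_bD_b(D_b-1)-p\ge(\bar d-1)p.$$

Every graph in the class has $d_{\max}=\max_bD_b-1$. A passive algorithm with $B<d_{\max}\,p$ makes at most $\max_bD_b-2$ queries. So $J$ again exists in every run, and the same contradiction follows. ∎

### D.3 Proof of Theorem 4(b)

Let $h=\lfloor p/2\rfloor$. For a permutation $\pi$ of $[h]$, take unit variances, correlation $m$ between $i$ and $h+\pi(i)$ for each $i\le h$, and no other correlations. These models satisfy (SF). A correlated pair has divergence $\mu/2$ from an independent pair, where $\mu=-\log(1-m^2)\le\frac43m^2$.

A query $F$ contains at most $|F|/2$ matched pairs. By the chain rule (Appendix F), each model's transcript has divergence at most $B\mu/4$ from the transcript under $\Sigma=I$. Fano's inequality gives
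$$B\mu/4\ge\tfrac78\log h!-\log2\ge c'p\log p$$
for an absolute constant $c'>0$, since $h\ge3$.

Under any one of these models, some matched pair is contained in at most $B/(2h)$ queries in expectation. Making that pair independent changes the graph and preserves (SF). The divergence between the two transcripts is at most $B\mu/(4h)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-B\mu/(4h)}$, so
$$B\mu\ge4h\log\frac1{4\delta}\ge\frac43h\log\frac1\delta .$$
Averaging the two bounds on $B\mu$ completes the proof. ∎

### D.4 Proof of Corollary 1

Theorems 2 and 3 give the active upper bounds.

For the passive upper bound, Theorem 1(a) shows that a vertex of maximum degree and all its neighbors have degree at least $d_{\max}-T$. Hence $d_{\max}\le\sqrt{dp}+T$. By Appendix B, AdBeSS can be run on $2(n_0+d_{\max})$ full samples. Together with (2), this gives the bound.

For the lower bounds, apply Theorem 4(a) to one block of size $D=\lfloor\sqrt{dp}\rfloor$. Here $3\le D\le p$ and $\bar d\le d$. We obtain
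$$B^*\ge(\sqrt{dp}-2)^2\ge dp/9,\qquad B^*_{\rm pas}\ge p(\sqrt{dp}-2)\ge p\sqrt{dp}/3.$$
Theorem 4(b) supplies the other term. These bounds carry over to (V), which defines a larger class.

The last assertion follows from $(\sqrt{dp}-2)^2\le B^*\le dp+3n_0p$. ∎

## Appendix E: Proof of Theorem 5

Choose $C$ uniformly among sets of size $D$. The covariance matrix is $I-\mathbf 1_C\mathbf 1_C^\top/(D+1)$. Put
$$L=\Big\lfloor\frac D{8\log(D+1)}\Big\rfloor .$$
Since $D\ge32$, we have $L\ge1$, and hence $L\ge D/(16\log(D+1))$.

Call a vertex *heavy* once it has appeared in $L$ completed queries, and *light* before that. At most $B/L\le p/32$ vertices become heavy. Halt the run as soon as at least $D/2$ members of $C$ are heavy. Let $\mathcal S$ be the event that the run is halted or returns the correct graph.

Let $P$ be the joint law of $C$ and this run. It suffices to prove $P(\mathcal S)<1/4$. Define a second law $Q$ in the same way, except for the answers. Under $Q$, the heavy coordinates of each query follow their true joint marginal, and the light coordinates are independent standard Gaussians.

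*The event $\mathcal S$ is unlikely under $Q$.* A run under $Q$ can be simulated by checking membership in $C$ only for vertices that become heavy. If the output is a clique on $D$ vertices, check these too. At most $p/16$ vertices are checked, and on $\mathcal S$ at least $D/2$ of them lie in $C$.

Given the past, unchecked vertices are exchangeable. So the number of members found is stochastically at most $|C\cap A|$ for a fixed set $A$ of size $\lfloor p/16\rfloor$. A union bound over subsets of $\lceil D/2\rceil$ members gives
$$Q(\mathcal S)\le2^D\,16^{-D/2}=2^{-D}.$$

*The divergence is small.* Consider a query made before halting, when $r>D/2$ members of $C$ are light. Suppose it contains $a\le D-r$ heavy members and $b\le r$ light members. Any $k$ members of $C$ have covariance determinant $1-k/(D+1)$. So the divergence between the two laws of the answer is
$$\frac12\Big[\log\frac{D+1-a}{D+1-a-b}-\frac b{D+1}\Big]\le\frac12\log\frac{r+1}{r+1-b}\le\frac b{2r}\log(r+1)\le\frac bD\log(D+1).$$
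The middle inequality uses convexity in $b\in[0,r]$.

Over the whole run, the values of $b$ sum to at most $DL$. By the chain rule,
$$\mathrm{KL}(P\|Q)\le L\log(D+1)\le D/8.$$
Data processing gives $\mathrm{KL}(P\|Q)\ge P(\mathcal S)\log(1/Q(\mathcal S))-\log2$. Therefore
$$P(\mathcal S)\le\frac1{8\log2}+\frac1D<\frac14.\qquad∎$$

## Appendix F: Helpful Results

### F.1 Testing a partial correlation

Call the test of $\rho=\rho_{ij|S}$ *incorrect* in either of two cases: $\rho=0$ and $|\widehat\rho_{ij|S}|>m/2$, or $|\rho|\ge m$ and $|\widehat\rho_{ij|S}|\le m/2$. The following estimate is standard. We include a proof to show that it needs no upper bound on $|\rho|$.

**Lemma 4.** *For fixed $i,j,S$ and $n\ge|S|+n_0$ independent samples, the test is incorrect with probability at most $\delta/(2p^3)$.*

*Proof.* Condition on the columns in $S$. Express the two residuals in an orthonormal basis of the orthogonal complement of those columns, which has dimension $\nu=n-|S|\ge n_0$. After rescaling, we obtain vectors $x,y\in\mathbb R^\nu$ whose coordinate pairs are independent centered Gaussians with unit variances and correlation $\rho$.

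Let $\epsilon=m/4$, and recall that $\mathbb P[|\chi^2_\nu/\nu-1|>\epsilon]\le2e^{-\nu\epsilon^2/8}$. Outside an event of probability at most
$$8e^{-n_0m^2/128}\le\delta/(2p^3),$$
each of $\|x\|^2$, $\|y\|^2$, $\|x+y\|^2$ and $\|x-y\|^2$ is within a factor $1\pm\epsilon$ of its mean. Polarization then gives $|\langle x,y\rangle/\nu-\rho|\le\epsilon$.

If $\rho=0$, it follows that $|\widehat\rho_{ij|S}|\le\epsilon/(1-\epsilon)\le m/3$. If $|\rho|\ge m$, it follows that $|\widehat\rho_{ij|S}|\ge(m-\epsilon)/(1+\epsilon)\ge3m/5$. ∎

### F.2 Information inequalities

We use three textbook facts.

- *Chain rule.* If one algorithm is run against two answering mechanisms, the divergence $\mathrm{KL}(P\|Q)$ between its transcripts equals the $P$-expectation of the sum of the conditional divergences of the individual answers.
- *Fano's inequality.* If $N$ hypotheses $P_1,\dots,P_N$ can each be identified with error probability at most $\delta$, then $(1-\delta)\log N-\log2\le\max_k\mathrm{KL}(P_k\|Q)$ for every $Q$.
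- *Bretagnolle–Huber inequality.* Every event $\mathcal A$ satisfies $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
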